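# The Optimal Number of Iterations in Variational Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations variational boosting needs over the small bandwidth Gaussian mixture family. Guha, Bhattacharya and Pati bounded the Kullback–Leibler optimization error after $k$ iterations by $1/k$ times a constant exponential in the inverse bandwidth. Let $R$ be the ratio of the radius of the set of means to the bandwidth, and let the dimension $d$ be fixed. Keeping the linear subproblem and changing the mixture weights, we reach error $\epsilon$ for every posterior in $O(R^d\log^{1+d/2}(1/\epsilon))$ iterations, for $e^{-R^2}\le\epsilon\le\epsilon_0$. We prove a matching lower bound for all weighting rules when the subproblem is solved to a fixed relative accuracy. Under moment conditions on the likelihood, $O_p(\log n+\log^{d+1}(1/\epsilon))$ iterations suffice at sample size $n$. The term $\log n$ is necessary already for a normal model.

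## 1 INTRODUCTION

Variational boosting approximates a posterior by a mixture whose components are found one at a time (Guo et al., 2016; Miller et al., 2017). Locatello et al. (2018a) identified it with the Frank–Wolfe algorithm and proved an $O(1/k)$ rate for truncated components. They also obtained linear rates under an interior optimum or a positive pyramidal width. Locatello et al. (2018b) and Dresdner et al. (2021) give further $O(1/k)$ guarantees in terms of a curvature constant.

Our starting point is the work of Guha, Bhattacharya and Pati (2020), henceforth GBP. They use Gaussian components with means in a ball of radius $M$ and variances in $[\sigma_n^2,c_0\sigma_n^2]$, where $1<c_0<2$. Their main convergence result, Theorem 2, bounds the optimization error by
$$\frac{8(2-c_0)^{-d/2}}{k+2}\exp\Big(\frac{2M^2}{(2-c_0)\sigma_n}\Big).$$
(We quote it as printed; their $\chi^2$ formula leads to $\sigma_n^{-2}$ in the exponent.) For $\sigma_n\asymp n^{-1/2}$, their Corollary 2 asks for $\exp(n^{1/2})$ iterations.

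Faster rates are known in neighbouring problems. Corrective methods over measures are eventually linearly convergent when the optimum is sparse and non-degenerate (Flinth et al., 2019; Pieper and Walter, 2019; Bredies et al., 2021). In finite dimension, cutting-plane methods have complexity logarithmic in the accuracy (Vaidya, 1996); for linear oracles see also arXiv:2612.41315. On the approximation side, Huix et al. (2024) prove a $(\log k)/k$ bound for targets that are Gaussian mixtures. Ma, Wu and Yang (2024) find the optimal number of components for approximating univariate location mixtures.

We replace the bound of GBP by one of optimal order, jointly in the accuracy and the bandwidth. Theorem 1 shows that, under their assumptions, the useful components occupy a small region. Theorem 2, our main result, bounds the number of iterations for an arbitrary posterior in terms of the size of that region. Theorem 3 gives matching lower bounds, both in the worst case and for a normal model. The restriction $c_0<2$ is not needed.

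Several tools are borrowed. Our potential argument is modelled on Vaidya's volumetric method. The potential is a regularized form of the $\ell_1$ Lewis weight construction (Lewis, 1978; Cohen and Peng, 2015), whose use in barriers is due to Lee and Sidford (2019). Adding a constant inside the logarithm appears as a stabilizing device in Guo et al. (2016). Krishnan et al. (2015) control an entropy gradient by mixing with a fixed distribution. Low-dimensional approximation of Gaussian mixtures is classical (Ghosal and van der Vaart, 2001), and Ma, Wu and Yang use Fourier arguments to bound the number of components from below.

## 2 BACKGROUND AND TARGET

Let $X_1,\dots,X_n$ be i.i.d. with density $p(x;\theta_0)$, where $\theta_0\in\mathbb R^d$. Write $\pi$ for the prior and $\pi_n$ for the posterior. For a family $\Gamma$ of components, let $\mathcal Q=\mathrm{conv}(\Gamma)$ and
$$F(q)=KL(q\|\pi_n),\qquad m_n^*=\inf_{\mathcal Q}F,\qquad \Delta(q)=F(q)-m_n^*.$$
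We assume throughout that $F$ is finite on $\Gamma$. In the deterministic results, $\pi_n$ may be any density with this property, and we call it the target.

The linearization of $F$ at $\psi\in\mathcal Q$ is
$$s_\psi(q)=\int q\log(\psi/\pi_n)=F(q)-KL(q\|\psi).\tag{1}$$
In particular, a mixture $\psi=\sum_i p_iq_i$ satisfies
$$\Delta(\psi)=\sum_ip_i\{\Delta(q_i)-KL(q_i\|\psi)\}.\tag{2}$$

New components come from a linear minimization oracle (LMO). As in Locatello et al. (2018a), the LMO is *$\rho$-accurate*, for $\rho\in(0,1]$, if it answers a query $\psi$ with some $\phi\in\Gamma$ such that
$$g:=F(\psi)-s_\psi(\phi)\ \ge\ \rho\,\{F(\psi)-\inf_\Gamma s_\psi\}.\tag{3}$$
The case $\rho=1$ is the exact solution of the subproblem of GBP. Since $\inf_\Gamma s_\psi\le s_\psi(q)\le F(q)$ for all $q\in\mathcal Q$, we have
$$\Delta(\psi)\le g/\rho,\qquad \Delta(\phi)=\Delta(\psi)-g+KL(\phi\|\psi).\tag{4}$$

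A *boosting method* starts from one component $\phi^{(0)}$. Each of its queries, and its output, is a mixture of $\phi^{(0)}$ and earlier answers. The weights are arbitrary and may use full knowledge of the target. This covers the algorithm of GBP and its line-search, away-step and fully corrective variants.

An iteration is one LMO call. Our aim is to find the number of iterations needed for $\Delta\le\epsilon$. Integrals and convex programs in the weights are taken to be computed exactly.

## 3 STATISTICAL PROPERTIES OF THE VARIATIONAL OBJECTIVE

### 3.1 The Small Bandwidth Family and Localization

Fix $c_0>1$ and write $\phi_{\mu,v}$ for the density of $N(\mu,vI_d)$. We use the family of GBP,
$$\Gamma_n=\{\phi_{\mu,v}:|\mu|\le M,\ \sigma_n^2\le v\le c_0\sigma_n^2\},\qquad \mathcal Q_n=\mathrm{conv}(\Gamma_n).$$
Put $R=M/\sigma_n$ and assume $R\ge3$.

*Definition:* The target is *$(J,u_0)$-localized* if, for every $u\ge u_0$, the means of the components with $\Delta(\phi)\le u^2\log(eJ)$ can be covered by $J$ balls of radius $u\sigma_n$.

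Covering the whole ball shows that every target is $(J,u_0)$-localized with
$$J=\lceil(1+2R/u_0)^d\rceil.\tag{5}$$

### 3.2 Localization of the Posterior

Let $L_n(\theta)=\sum_{i\le n}\log\{p(X_i;\theta)/p(X_i;\theta_0)\}$, $K(\theta)=-EL_1(\theta)$ and $\mu_2(\theta)=EL_1(\theta)^2$. We assume the following, with constants free of $n$.

*Assumption 1:* $|\theta_0|\le M$.

*Assumption 2:* $\sigma_n\le n^{-1/2}\le c_0^{1/2}\sigma_n$.

*Assumption 3:* For some $b\ge0$ and all $\theta$, we have $K(\theta)+\mu_2(\theta)\lesssim|\theta-\theta_0|^2(1+|\theta|)^b$ and $|\log\pi(\theta)|\lesssim(1+|\theta|)^b$.

*Assumption 4:* $K(\theta)\gtrsim|\theta-\theta_0|^2$ for $|\theta|\le M+1$.

**Theorem 1:** *Under Assumptions 1–4, for each $\gamma\in(0,1)$ there are $J$ and $C$, free of $n$, with the following property. For any non-random $\phi^{(0)}\in\Gamma_n$, with probability at least $1-\gamma$, the posterior is $(J,1)$-localized and $\Delta(\phi^{(0)})\le Cn$.*

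*Remark 1:* Assumptions 1–5 of GBP imply ours. The functions $K$ and $\mu_2$ are nonnegative and vanish at $\theta_0$. The Hölder conditions of GBP make the Hessians of $K$, $\mu_2$ and $\log\pi$ grow at most polynomially, so Taylor's theorem gives Assumption 3.

### 3.3 Sketch of Proof of Theorem 1

The moment conditions bound a small exponential moment of $L_n(\theta)$. Integrating this bound over $\theta$ produces one random variable that controls all components simultaneously. It follows that $\Delta(\phi_{\mu,v})\ge an|\mu-\theta_0|^2-O_p(1)$ uniformly on $\Gamma_n$, for some $a>0$. Full proofs of all results are in the appendix.

## 4 CONVERGENCE ANALYSIS OF THE ALGORITHM

We now rescale $\theta$ so that $\sigma_n=1$. This leaves all divergences unchanged, and the components satisfy $|\mu|\le R$ and $1\le v\le c_0$. Unless stated otherwise, the positive constants $C,c,\epsilon_0$ depend only on $d,c_0,\rho$.

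### 4.1 Steps of the Algorithm

Given an accuracy $\epsilon$ and an integer $J\ge1$, set
$$\lambda=\log(1/\epsilon),\qquad \alpha=\epsilon^2/J,\qquad \beta=\epsilon^{4+8c_0}/J,\qquad H=\log J+5\lambda.$$

**Guards.** The LMO is attracted to regions where the query has very low density, even if the target has little mass there. To limit such visits, we retain some answers $\chi_i$ with small weights and call them guards. Guard $i$ has a mean $\mu_i$ and an assigned radius $r_i$. Define
$$f=\alpha\sum_ir_i^{-3}\chi_i,\qquad \omega=\int f,\qquad r(\mu)=\min\Big\{2R,\ \min_i\big(|\mu-\mu_i|+r_i/2\big)\Big\}.$$
There are no guards initially, and guards are never removed. All LMO calls go through the following routine.

> **Probe$(q)$**
>
> 1. Query the LMO at $\psi=(1-\omega)q+f$. Let $\phi$ be the answer, $\mu$ its mean, and $g$ as in (3).
> 2. If $g\le\rho\epsilon$, stop the whole algorithm and output $\psi$.
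> 3. If $r(\mu)^2>\lambda+g/8$, make $\phi$ a guard of radius $r(\mu)$ and go to step 1.
> 4. Otherwise return $(\phi,g)$.

**A smoothed objective.** Define
$$\tilde F(q)=\int\{(q+\beta)\log(q+\beta)-\beta\log\beta-q\log\pi_n\},\qquad \tilde s_q(q')=\int q'\log\frac{q+\beta}{\pi_n}.$$
The difference $\tilde F(q)-F(q)$ is the integral of $q\log(1+\beta/q)+\beta\log(1+q/\beta)$. The inequality $\log(1+x)\le\sqrt x$ and Taylor's theorem give, respectively,
$$0\le\tilde F(q)-F(q)\le2\sqrt\beta\int\sqrt q,\tag{6}$$
$$0\le\tilde F(q')-\tilde F(q)-\tilde s_q(q')+\tilde s_q(q)\le\frac{\|q'-q\|_2^2}{2\beta}.\tag{7}$$

**A barrier for the weights.** Consider a list of components $\phi_j$ and a probability vector $w$, and write $q_w=\sum_jw_j\phi_j$. Let $\mathcal H\subset L^2(\mathbb R^d)$ be a finite-dimensional space containing the list. In $\mathbb R\oplus\mathcal H$, of dimension $D$, let $\Lambda$ be the orthogonal projection onto $\mathcal H$. For $\delta>0$, put $\Phi_j=(1,\phi_j/\delta)$ and
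$$B_\delta(w)=\min_{A\succ0}\Big\{2\sum_jw_j\|A^{1/2}\Phi_j\|+\mathrm{tr}(\Lambda A)-\log\det A-D\Big\}.\tag{8}$$
At the minimizer, put $a_j=\|A^{1/2}\Phi_j\|$ and $\ell=\sum_jw_ja_j$. The function $B_\delta$ is concave, and it depends on the list only through its Gram matrix.

> **Algorithm 1: Guarded barrier boosting**
>
> 1. Start with any $q=\phi^{(0)}\in\Gamma_n$.
> 2. Compute $(\phi,g)=\mathrm{Probe}(q)$ and set $q=\phi$. Repeat until $g<4H$.
> 3. Start a list with the single component $\phi_0=q$, and set $\tau=1$.
> 4. Set $\delta=\sqrt{\beta\tau}$. Let $w$ minimize the convex function $\tilde F(q_w)-\tau B_\delta(w)$ over the simplex, and compute $\ell$.
> 5. Compute $(\phi,g)=\mathrm{Probe}(q_w)$. If $g\ge4\tau\ell$, append $\phi$ to the list. Otherwise halve $\tau$. Go to step 4.

### 4.2 Rate of Convergence of Algorithm 1

Write $\Delta_0=\Delta(\phi^{(0)})$.

**Theorem 2:** *Let $\epsilon\le\epsilon_0$ and let the target be $(J,\sqrt\lambda)$-localized. With any $\rho$-accurate LMO, Algorithm 1 outputs $\psi\in\mathcal Q_n$ satisfying $KL(\psi\|\pi_n)-m_n^*\le\epsilon$ after at most*
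$$C\Big\{J\lambda^{d+1}+J\log\big(2+R^d/J\big)+\log(2+\Delta_0)\Big\}\tag{9}$$
*iterations. For every target, the choice (5) with $u_0=\sqrt\lambda$ gives the bound*
$$C\Big\{\lambda\big(R\sqrt\lambda+\lambda\big)^d+\log(2+\Delta_0)\Big\}.\tag{10}$$

*Remark 2:* By (4), the answer to one exact LMO call has $\Delta\le2R^2+dc_0$. From such a start, the last term of (10) is absorbed by the first.

*Remark 3:* The proof uses the accuracy of the LMO only through $\Delta(\psi)\le\max(g/\rho,\epsilon)$. It therefore also covers an LMO with additive error $\epsilon/2$, on taking $\rho=1/2$.

Substituting Theorem 1 into (9) gives the statistical guarantee.

**Corollary 1:** *Under Assumptions 1–4, for each $\gamma\in(0,1)$ there are $J$ and $C$, free of $n$ and $\epsilon$, such that the following holds with probability at least $1-\gamma$. From a non-random start and for every $\epsilon\le\epsilon_0$, Algorithm 1 reaches $KL(\psi\|\pi_n)\le m_n^*+\epsilon$ within*
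$$C\{\log n+\log^{d+1}(1/\epsilon)\}$$
*iterations.*

*Remark 4:* Thus $O(\log n)$ iterations replace the $\exp(n^{1/2})$ of GBP. They already give the vanishing optimization error $\exp\{-(\log n)^{1/(d+1)}\}$.

### 4.3 Optimality of the Rate

**Theorem 3:** *Let $\rho<1$.*

*(a) For every $R\ge3$ and $\epsilon\le\epsilon_0$, there are a target and a $\rho$-accurate LMO for which every boosting method, from any start, needs at least*
$$c\,\lambda\big(R\sqrt\lambda+\lambda/\log\lambda\big)^d$$
*iterations to reach $\Delta\le\epsilon$. For this target, every $q\in\mathcal Q_n$ with $\Delta(q)\le\epsilon$ has at least $c(R\sqrt\lambda+\lambda/\log\lambda)^d$ components.*

*(b) Let $R\ge C$, and let the target be $N(z,TI_d)$ with $|z|\le R/2$ and $2c_0\le T\le4c_0$. There is a $\rho$-accurate LMO for which every boosting method, from any start, needs at least $c\log R$ iterations to reach $\Delta\le1/500$.*

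When $\lambda\le R^2$, part (a) matches (10).

**Corollary 2:** *Let $\rho<1$ and $\exp(-M^2/\sigma_n^2)\le\epsilon\le\epsilon_0$. Take the worst case over targets, $\rho$-accurate LMOs and starts with $\Delta_0\le2R^2+dc_0$. The best boosting method then needs*
$$\Theta\Big((M/\sigma_n)^d\,\log^{1+d/2}(1/\epsilon)\Big)$$
*iterations, and Algorithm 1 attains this order.*

*Remark 5:* For a budget of $k$ iterations with $CR^d\le k\le R^{2d+2}$, the optimal worst-case error is therefore
$$\exp\big\{-\Theta\big((k/R^d)^{2/(d+2)}\big)\big\}.$$
The step sizes $2/(k+2)$ of GBP leave weight $2/\{k(k+1)\}$ on the first answer. On the instance in part (a), their error decays no faster than $k^{-2}$, by (17) and (18) below.

*Remark 6:* Take $X_i\sim N(\theta_0,4c_0I_d)$ with $|\theta_0|<M/2$, a standard normal prior, and $\sigma_n=n^{-1/2}$. Assumptions 1–4 hold, and the rescaled posterior satisfies the conditions of part (b) with probability tending to one. So the term $\log n$ in Corollary 1 is optimal for $\rho<1$.

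### 4.4 Sketch of Proof of Theorem 2

The first lemma says that a limited number of guards turns the LMO for $F$ into a descent oracle for $\tilde F$.

**Lemma 1:** *Under the hypotheses of Theorem 2, every query lies in $\mathcal Q_n$, and at most $CJ\log(2+R^d/J)$ guards are created in total. Whenever $\mathrm{Probe}(q)$ returns $(\phi,g)$:*

*(a) $\Delta(q)\le3g/\rho$;*

*(b) $\tilde s_q(\phi)\le\tilde s_q(q)-g/2$;*

*(c) $\Delta(\phi)\le(1-\rho/4)\Delta(q)-1$ if $g\ge4H$, and $\Delta(\phi)\le5H/\rho$ otherwise.*

The second says that any new component can be exchanged for old ones with a fixed gain in the barrier, beyond the linear effect on the old weights. The mixture barely moves in this exchange.

**Lemma 2:** *(a) The minimizer in (8) exists and is unique, and $B_\delta$ and $a_j$ do not depend on $\mathcal H$. The function $B_\delta(w)$ is nonincreasing in $\delta$, and it is differentiable on the simplex with gradient $(2a_j)_j$.*

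*(b) If all listed components lie within $L^2$ distance $\eta\in(0,1]$ of an $N$-dimensional space, then*
$$\ell\le N+1+\eta/\delta,\qquad B_\delta(w)\le1+4\eta/\delta+2N\log(1/\eta).$$

*(c) Append any component $\phi_*$. There is a probability vector $w'$ on the enlarged list, vanishing at each old index where $w$ vanishes, such that*
$$\|q_{w'}-q_w\|_2\le\frac\delta8,\qquad B_\delta(w')\ge B_\delta(w)+2\sum_{j\ \mathrm{old}}a_j(w_j'-w_j)+\frac18.$$

The third limits how large the barrier can become.

**Lemma 3:** *Let $r\ge1$, and consider the components whose means lie in a given union of $J$ balls of radius $r$. They are all within $L^2$ distance $Ce^{-cr^2}$ of one space of dimension at most $CJr^{2d}$. Any mixture $q$ of them satisfies $\int\sqrt q\le C\sqrt{Jr^d}$.*

We track the potential $(\tilde F(q_w)-m_n^*)/\tau-B_\delta(w)$. Each appended component lowers it by a constant, and each halving raises it by $O(\ell)$. Localization bounds both the total increase and the barrier by $O(J\lambda^{d+1})$.

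## 5 CONCLUDING REMARKS

The exponential curvature of the Kullback–Leibler objective does not force an exponential number of boosting iterations. With an LMO of fixed relative accuracy and a fixed small error, the optimal number is of order $\sigma_n^{-d}$ in the worst case and $\log n$ under Assumptions 1–4.

Some questions remain. For an exact LMO, the component count in Theorem 3(a) leaves a gap of a factor $\lambda$ in the range of Corollary 2. For $\rho<1$ and $\epsilon<e^{-R^2}$, our bounds differ by at most a factor of order $(\log\lambda)^d$. We have not optimized the dependence on $d$, and we do not bound the cost of solving the non-convex LMO.

## 6 SUPPLEMENTARY MATERIALS (APPENDIX)

### PROOF OF THEOREM 1

In this proof we use the original scale, and constants may depend on the model. For $t\in(0,1]$ and real $x$,
$$e^{tx}\le1+tx+t^2(x^2/2+e^x-1-x).$$
This follows from Taylor's theorem for $x\le0$ and from the power series for $x\ge0$. Since $Ee^{L_1}\le1$, we obtain
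$$Ee^{tL_1}\le1-tK+t^2(\mu_2/2+K).$$
On $\{|\theta|\le M+1\}$, Assumptions 3 and 4 give $\mu_2\le CK$. Hence there are fixed $t,a>0$ such that $Ee^{tL_1(\theta)}\le e^{-2at|\theta-\theta_0|^2}$ on this set.

Put $Y(\theta)=L_n(\theta)+an|\theta-\theta_0|^2$. Then
$$EY(\theta)_+\le t^{-1}e^{-atn|\theta-\theta_0|^2}\qquad(|\theta|\le M+1).$$
For all $\theta$ we also have $E|L_n|\le nK+\sqrt{n\mu_2}$. The envelope $\bar\phi=\sup_{\Gamma_n}\phi$ satisfies
$$\bar\phi(\theta)\le Cn^{d/2}\exp\{-cn(|\theta|-M)_+^2\}.$$
Integrating separately inside and outside the ball of radius $M+1$ gives $E\int\bar\phi Y_+\le C$. Also $E\int\bar\phi|L_n|<\infty$, so $F$ is almost surely finite on $\Gamma_n$.

Let $q_0=\phi_{\theta_0,\sigma_n^2}$. Assumption 3 gives $E\int q_0|L_n|\le C$ and $\sup_{\Gamma_n}\int\phi|\log\pi|\le C$. The entropies of any two components differ by at most $C$. Therefore, simultaneously for all components,
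$$\Delta(\phi_{\mu,v})\ge F(\phi_{\mu,v})-F(q_0)\ge an|\mu-\theta_0|^2-Z,$$
where $Z=C+\int\bar\phi Y_++\int q_0|L_n|$ has bounded expectation.

With probability at least $1-\gamma/2$ we have $Z\le C/\gamma$. On this event and for $u\ge1$, the means in the definition of localization lie within $C_\gamma u\sigma_n\sqrt{\log(eJ)}$ of $\theta_0$. They are covered by $C'_\gamma\log^{d/2}(eJ)$ balls of radius $u\sigma_n$. This number is at most $J$ for a sufficiently large constant $J$.

Finally,
$$\Delta(\phi^{(0)})\le F(\phi^{(0)})\le C\log(en)+\int\phi^{(0)}|L_n|+\log\int e^{L_n}\pi.$$
The first integral has mean at most $Cn$, and the second has mean at most one. Markov's inequality completes the proof. ∎

### PROOF OF LEMMA 1

*A lower bound on the query.* Consider a query $\psi$ made with $\omega\le1/2$. Let its answer $\phi$ have mean $\mu$, and put $r=r(\mu)$. If $r=2R$, every component of $\psi$ has mean within $r$ of $\mu$. Otherwise some guard has mean within $r$ of $\mu$ and weight at least $\alpha(2r)^{-3}$. In both cases,
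$$\psi(x)\ge c\alpha\exp(-|x-\mu|^2-2r^2),\tag{11}$$
and consequently
$$KL(\phi\|\psi)\le\log J+2\lambda+2r^2+C.\tag{12}$$

*Counting guards.* A guard is created only when $r^2>\lambda+g/8$. So (4) and (12) give
$$\Delta(\chi_i)\le\log J+Cr_i^2.\tag{13}$$
Group the guards by $r_i\in[u,3u/2)$, where $u=(3/2)^m\sqrt\lambda\le2R$ and $m\ge0$. If guard $j$ was created after guard $i$, then $r_j\le|\mu_j-\mu_i|+r_i/2$. The means in one group are therefore $u/4$-separated.

By (13) and localization, these means lie in $J$ balls of radius $Cu$. They also lie in the ball of radius $R$. A group thus has at most $C\min\{J,(R/u)^d\}$ members, and summing over $m$ gives the stated count.

The same bounds give
$$\sum_ir_i^{-1}\le CJ,\qquad \omega\le C\epsilon^2,\qquad \sup f\le C\alpha.$$
The last inequality holds because components with $1/4$-separated means have a uniformly bounded sum. For small $\epsilon_0$, induction now shows that $\omega\le1/2$ throughout the run.

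*The cost of guards.* Suppose $\omega>0$. The bound on $\sup f$ gives $KL(\chi_i\|f/\omega)\ge\log(\omega/\alpha)-C$. By (2) and (13),
$$\omega\Delta(f/\omega)\le C\alpha\sum_ir_i^{-1}+\omega\log(\epsilon^2/\omega)\le C\epsilon^2.$$
Now apply (2) to $\psi=(1-\omega)q+\omega(f/\omega)$. The weighted sum of the two divergence terms lies between zero and the binary entropy of $\omega$. Hence
$$\tfrac12\Delta(q)-C\lambda\epsilon^2\le\Delta(\psi)\le\Delta(q)+C\epsilon^2.\tag{14}$$
This also holds when $\omega=0$.

*The returned pair.* We now have $g>\rho\epsilon$ and $r^2\le\lambda+g/8$. Part (a) follows from (4) and (14) for small $\epsilon_0$.

For (b), inequality (11) gives
$$\beta/\psi(x)\le C\epsilon^{8c_0}e^{g/4}e^{|x-\mu|^2}.$$
Using $\log(1+e^{g/4}y)\le g/4+4c_0y^{1/(4c_0)}$, we obtain $\int\phi\log(1+\beta/\psi)\le g/4+C\epsilon^2$. Since $q+\beta\le(\psi+\beta)/(1-\omega)$,
$$\tilde s_q(\phi)\le s_\psi(\phi)+g/4+C\epsilon^2\le F(q)-3g/4+C\epsilon^2\le\tilde s_q(q)-g/2.$$
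The last step uses $F(q)\le\tilde s_q(q)$ and $g>\rho\epsilon$.

For (c), inequality (12) gives $KL(\phi\|\psi)\le H+g/4$ for small $\epsilon_0$. So $\Delta(\phi)\le\Delta(\psi)-3g/4+H$. If $g<4H$, this is at most $5H/\rho$. If $g\ge4H$, it is at most
$$\Delta(\psi)-g/4-H\le(1-\rho/4)\Delta(\psi)-H\le(1-\rho/4)\Delta(q)-1.\qquad∎$$

### PROOF OF LEMMA 2

(a) Write $\mathcal J(w,A)$ for the expression in braces in (8). Each matrix $\Lambda+\Phi_j\Phi_j^T$ is positive definite. So the first two terms of $\mathcal J$ grow at least like a positive multiple of $\sqrt{\mathrm{tr}A}$ as $\mathrm{tr}A\to\infty$. It follows that $\mathcal J$ tends to infinity both at infinity and at the boundary of the positive definite cone. A minimizer therefore exists, and it satisfies
$$A^{-1}=\Lambda+\sum_jw_j\Phi_j\Phi_j^T/a_j,\qquad a_j=\|A^{1/2}\Phi_j\|.\tag{15}$$

Take any positive definite solution of (15). Define the unit vectors $e_j=A^{1/2}\Phi_j/a_j$, and put $\ell_j=w_ja_j$ and $\tilde\Lambda=A^{1/2}\Lambda A^{1/2}$. Then
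$$I=\tilde\Lambda+\sum_j\ell_je_je_j^T,\qquad \mathcal J(w,A)=D-\mathrm{tr}\tilde\Lambda-\log\det A.$$

Let $w'$ be a probability vector, put $W=\sum_j(w'_j-w_j)a_je_je_j^T$, and suppose $I+W\succ0$. Any $A'\succ0$ can be written as $A^{1/2}S^2A^{1/2}$ with $S\succ0$. Using $\|Se_j\|\ge e_j^TSe_j$ and $S^2\succeq2S-I$, we get
$$\begin{aligned}\mathcal J(w',A')&\ge2\,\mathrm{tr}\{S(I+W)\}-2\log\det S-\mathrm{tr}\tilde\Lambda-\log\det A-D\\&\ge\mathcal J(w,A)+2\log\det(I+W).\end{aligned}$$
For $w'=w$, equality forces $S=I$. Thus $A$ is the unique minimizer. If $\mathcal H$ is enlarged, $A\oplus I$ solves (15) and gives the same values.

Taking $A'=A$ for an upper bound, we obtain
$$2\log\det(I+W)\le B_\delta(w')-B_\delta(w)\le2\,\mathrm{tr}W.\tag{16}$$
This proves differentiability with gradient $(2a_j)_j$.

For monotonicity, use $2wa=\inf_{y>0}(w^2/y+ya^2)$ in (8) and minimize over $A$ first. This gives
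$$B_\delta(w)=\inf_{y_j>0}\Big\{\sum_jw_j^2/y_j+\log\det\Big(\Lambda+\sum_jy_j\Phi_j\Phi_j^T\Big)\Big\}.$$
Put $\phi_y=\sum_jy_j\phi_j/\sum_jy_j$. By a Schur complement, the determinant equals
$$\Big(\sum_jy_j\Big)\det\Big(I+\delta^{-2}\sum_jy_j(\phi_j-\phi_y)(\phi_j-\phi_y)^T\Big),$$
which is nonincreasing in $\delta$.

(b) Enlarge $\mathcal H$ to contain the approximating space $E$, and let $\Pi$ be the projection onto $(\mathbb R\oplus E)^\perp$. Put $V=A^{-1}-\Lambda$, so that $\ell=\mathrm{tr}(AV)$. Since $\Lambda(I-\Pi)\succeq0$,
$$\mathrm{tr}\{AV(I-\Pi)\}=N+1-\mathrm{tr}\{A\Lambda(I-\Pi)\}\le N+1.$$
Also $\tilde\Lambda\preceq I$ gives $\|A^{1/2}\Lambda\|\le1$. Therefore
$$\mathrm{tr}(AV\Pi)=\sum_j\frac{w_j}{a_j}\langle\Pi\Phi_j,A\Phi_j\rangle\le\sum_jw_j\|A^{1/2}\Pi\Phi_j\|\le\eta/\delta.$$
Adding the two estimates bounds $\ell$.

To bound $B_\delta$, use in (8) the matrix equal to $\eta^2I$ on $E$ and to $I$ on its orthogonal complement. Since $\|\phi_j\|_2\le1$, each norm in (8) is at most $1+2\eta/\delta$. The remaining terms sum to at most $2N\log(1/\eta)-1$.

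(c) Give $\phi_*$ weight zero in $w$. Put $y=A\Phi_*/a_*$ and $b_j=\langle e_j,e_*\rangle\in[-1,1]$. All sums below run over old indices. Applying (15) to $y$, and then pairing with $y$, gives
$$\Phi_*/a_*-\sum_jw_jb_j\Phi_j=\Lambda y,\qquad \|\Lambda y\|^2+\sum_j\ell_jb_j^2=1.$$
Set $w'_j=w_j(1-b_j/8)$ and $w'_*=1/(8a_*)$. The first coordinate of the first identity shows that $w'$ sums to one. The other coordinates give $q_{w'}-q_w=\delta\Lambda y/8$, whose norm is at most $\delta/8$.

For this choice, $8W=e_*e_*^T-\sum_j\ell_jb_je_je_j^T$. Since $\sum_j\ell_je_je_j^T\preceq I$,
$$\Big\|\sum_j\ell_jb_je_je_j^T\Big\|_F^2=\sum_{i,j}\ell_i\ell_jb_ib_j\langle e_i,e_j\rangle^2\le\sum_i\ell_ib_i^2\sum_j\ell_j\langle e_i,e_j\rangle^2\le1.$$
Hence $\|W\|_F\le1/4$. Apply $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, in (16):
$$B_\delta(w')-B_\delta(w)\ge2\,\mathrm{tr}W-\tfrac18=2\sum_ja_j(w'_j-w_j)+\tfrac14-\tfrac18.\qquad∎$$

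### PROOF OF LEMMA 3

Consider one ball, with centre $z$, and let $Q=z+[-2r,2r]^d$. For a component $\phi$ with mean in the ball, Poisson summation gives
$$\sum_{j\in\mathbb Z^d}\phi(x+4rj)=(4r)^{-d}\sum_{\xi\in(\pi/2r)\mathbb Z^d}\hat\phi(\xi)e^{i\xi\cdot x},\qquad|\hat\phi(\xi)|\le e^{-|\xi|^2/2}.$$
For $x\in Q$ and $j\ne0$, the point $x+4rj$ is at distance at least $r|j|_\infty$ from the mean. These terms contribute at most $Ce^{-cr^2}$. The frequencies with $|\xi|>r$ contribute at most $Ce^{-r^2/4}$. Also $\|\phi1_{Q^c}\|_2\le Ce^{-cr^2}$.

After decreasing $c$, it follows that $\phi$ is within $Ce^{-cr^2}$ in $L^2$ of $1_Q$ times a real trigonometric polynomial with frequencies $|\xi|\le r$ in this lattice. Such functions form a space of dimension at most $Cr^{2d}$. Take the sum of these spaces over the $J$ balls.

For the second claim, partition the means into at most $CJr^d$ cells of diameter one, and let $p_i$ be their mixture weights. The square root of the envelope of the components in one cell has integral at most $C$. Thus $\int\sqrt q\le C\sum_i\sqrt{p_i}\le C\sqrt{Jr^d}$. ∎

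### PROOF OF THEOREM 2

By (4), any output has $\Delta\le\epsilon$. Lemma 1 bounds the number of calls that create guards. By Lemma 1(c), step 2 is executed at most $C\log(2+\Delta_0)$ times and ends with $\Delta(\phi_0)\le5H/\rho$. It remains to bound the number of appended components and halvings by $CJ\lambda^{d+1}$.

*Optimality of the weights.* In step 4, write $q=q_w$ and $\nu=\tilde s_q(q)-2\tau\ell$. By (7) and Lemma 2(a), the optimality conditions on the simplex are
$$\tilde s_q(\phi_j)\ge\nu+2\tau a_j,\qquad\text{with equality when }w_j>0.$$
By Lemma 1(b), an appended component satisfies $\tilde s_q(\phi)\le\nu$.

*Location of the list.* In particular, $\tilde s_q(\phi)\le\tilde s_q(\phi_0)$. Since $\beta\le q+\beta\le2$ and the entropies of components are bounded,
$$\Delta(\phi)\le\Delta(\phi_0)+\log(2/\beta)+C\le C\lambda\log(eJ).$$
By localization, all listed means lie in $J$ fixed balls of radius $C\sqrt\lambda$.

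Put $\eta=\epsilon^{6+8c_0}$, and apply Lemma 3 with $r$ a large multiple of $\sqrt\lambda$. All listed components are then within $\eta$ of a space of dimension $N\le CJ\lambda^d$. By (6), every mixture of them satisfies $\tilde F-F\le\epsilon^2$, for small $\epsilon_0$.

*Range of $\delta$.* We have $\delta\le1$. Lemma 2(b), applied with the zero space, gives $\ell\le2/\delta$. A halving therefore requires
$$\rho\epsilon<g<4\tau\ell\le8\delta/\beta.$$
It follows that $\delta\ge\epsilon^2\beta=\eta/J$ throughout the run, and that there are at most $C(\lambda+\log J)$ halvings. Lemma 2(b) now gives
$$\ell\le\min\{2/\delta,\ CJ\lambda^d\},\qquad B_\delta(w)\le CJ\lambda^{d+1}.$$
Over the halvings with $\delta\ge1/J$, the values of $\ell$ sum to at most $CJ$, by a geometric series. There are at most $C\lambda$ other halvings. Hence the sum of $\ell$ over all halvings is at most $CJ\lambda^{d+1}$.

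*The potential.* After each execution of step 4, define
$$P=\frac{\tilde F(q_w)-m_n^*}{\tau}-B_\delta(w).$$
Always $P\ge-CJ\lambda^{d+1}$. For a list with one component, the formula in the proof of Lemma 2(a) gives $B_\delta=1$. So initially $P\le CH$.

Suppose a component is appended, and take $w'$ from Lemma 2(c). By (7) and the optimality conditions,
$$\begin{aligned}\tilde F(q_{w'})-\tilde F(q_w)&\le\sum_j(w'_j-w_j)\{\tilde s_q(\phi_j)-\nu\}+\frac{\delta^2}{128\beta}\\&\le2\tau\sum_{j\ \mathrm{old}}a_j(w'_j-w_j)+\frac\tau{128}.\end{aligned}$$
The linear term cancels against the one in Lemma 2(c). Thus $P$ falls by at least $1/8-1/128>1/10$.

Suppose instead that $\tau$ is halved. At the old weights the barrier does not decrease. By Lemma 1(a), $P$ increases by at most
$$\frac{\tilde F(q_w)-m_n^*}\tau\le\frac{3g/\rho+\epsilon^2}\tau\le\frac{16\ell}\rho.$$
The total increase is at most $CJ\lambda^{d+1}$, so at most $CJ\lambda^{d+1}$ components are appended. Every kind of non-final call is now bounded in number, so the algorithm stops within (9).

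For the choice (5) we have $R^d/J\le\lambda^{d/2}$, and (10) follows. ∎

### AUXILIARY RESULT

**Lemma 4:** *Let $0<h\le1$ and $m=R/h$. If $(b_z)$ is supported on $h\mathbb Z^d\cap[-R-1,R+1]^d$, then*
$$\sum_z|b_z|\le\exp\big(C\min\{h^{-2},m\log m\}\big)\Big\|\sum_zb_z\phi_{z,1}\Big\|_1.$$

*Proof.* Put $u=\sum_zb_z\phi_{z,1}$. Choose $\zeta_0(y)=\int\hat\zeta_0(\xi)e^{i\xi\cdot y}d\xi$, with $\hat\zeta_0\in C_c^\infty$, equal to one at the origin and zero on the rest of $\mathbb Z^d$. A product of sinc functions times a band-limited Schwartz function equal to one at the origin has these properties. Define
$$\zeta(y)=\int\hat\zeta_0(\xi)e^{|\xi|^2/(2h^2)}e^{i\xi\cdot y}d\xi.$$
Then $b_z=\int\zeta((x-z)/h)u(x)\,dx$. Integration by parts gives $|\zeta(y)|\le e^{C/h^2}(1+|y|)^{-d-1}$. Summing over $z$ proves the first bound.

For the second bound, each coordinate takes at most $3m$ lattice values $t$. The points $e^{it/(3m)}$ are separated by at least $h/(6m)\ge1/(2m^2)$. Their Lagrange polynomials have degree less than $3m$ and absolute coefficient sum at most $(4m^2)^{3m}$.

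Taking products over coordinates expresses each $b_z$ through values of $\sum_{z'}b_{z'}e^{i\xi\cdot z'}$ at points $\xi\in[0,1]^d$, with absolute coefficient sum at most $(4m^2)^{3md}$. Each such value has modulus at most $e^{d/2}\|u\|_1$. Sum over the at most $(3m)^d$ points $z$. ∎

### PROOF OF THEOREM 3(a)

*The target.* Let $m=c\max\{R\sqrt\lambda,\lambda/\log\lambda\}$ and $h=R/m$. Choose $c$ small, and then $\epsilon_0$ small, so that $h\le1$ and the factor in Lemma 4 is at most $\epsilon^{-1/8}$. Let
$$\mathcal Z=h\mathbb Z^d\cap\{|z|\le R\},\qquad N=|\mathcal Z|,\qquad\psi^*=N^{-1}\sum_{z\in\mathcal Z}\phi_{z,1}.$$
Then $N\ge\max\{7,(m/\sqrt d)^d\}$.

Put $\xi_0=2\pi/h$. For a constant $\kappa\ge8d$ chosen below, set
$$U(x)=\kappa\sum_{i=1}^d\big(1-e^{\xi_0^2/2}\cos\xi_0x_i\big),\qquad\pi_n\propto\psi^*e^{-U}.$$
The linear functional $G(q)=\int qU$ satisfies
$$G(\phi_{\mu,v})=\kappa\sum_i\big(1-e^{-\xi_0^2(v-1)/2}\cos\xi_0\mu_i\big)\ge0,\qquad G(\psi^*)=0.$$
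Thus $\psi^*$ is optimal, and
$$\Delta(q)=KL(q\|\psi^*)+G(q).\tag{17}$$

*Accurate mixtures.* We claim that if $\Delta(q)\le t\le\sqrt\epsilon$, then $q$ has at least $N/2$ components with $G\le4t$.

Round each component $\phi_{\mu,v}$ to $\phi_{z,1}$, where $z$ is a nearest point of $h\mathbb Z^d$. Write $G=G(\phi_{\mu,v})$ and suppose first that $G\le\kappa/2$. Then $e^{-\xi_0^2(v-1)/2}$ and every $\cos\xi_0\mu_i$ are at least $1-G/\kappa$. Since $\xi_0\ge2\pi$, this gives $v-1\le G/\kappa$ and $|\mu_i-z_i|^2\le G/\kappa$. Hence $KL(\phi_{\mu,v}\|\phi_{z,1})\le dG/\kappa$, and Pinsker's inequality yields
$$\|\phi_{\mu,v}-\phi_{z,1}\|_1\le\sqrt G.$$
This bound is trivial when $G>\kappa/2\ge4$.

Let $\sum_zp_z\phi_{z,1}$ be the rounded version of $q$. By (17), its $L^1$ distance from $\psi^*$ is at most
$$\sqrt{G(q)}+\sqrt{2KL(q\|\psi^*)}\le2\sqrt t.$$
Lemma 4 then gives
$$\sum_z\big|p_z-N^{-1}1_{\mathcal Z}(z)\big|\le2\epsilon^{1/8}\le1/4.$$
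By Markov's inequality, the components with $G\le4t$ carry weight at least $3/4$. Their rounded means must therefore include at least half of $\mathcal Z$. This proves the claim, and with it the component count in the theorem.

*The oracle.* We construct a $\rho$-accurate LMO whose answer to $\psi$ always satisfies
$$G(\phi)\ge t_\psi:=\tfrac12(1-\rho)\min\{1,\Delta(\psi)\}.\tag{18}$$
Up to an additive constant,
$$s_\psi(\phi)=G(\phi)+\int\phi\log(\psi/\psi^*).$$
We have $|\log(\psi/\psi^*)(x)|\le C(R^2+|x|^2)$ for every $\psi\in\mathcal Q_n$. So the derivative of the last integral with respect to $v$ is at most $CR^2$ in absolute value. Choose $\kappa$ to exceed this bound, and large enough that $G(\phi_{\mu,c_0})\ge1$ for all $\mu$.

Take an exact minimizer of the continuous function $s_\psi$ on $\Gamma_n$. If it satisfies (18), return it. Otherwise increase its variance until $G=t_\psi$, which occurs before $v=c_0$. Along this path,
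$$\partial_vG=\tfrac12\xi_0^2(\kappa d-G)\ge\kappa.$$
So $s_\psi$ increases by at most $2t_\psi\le(1-\rho)\Delta(\psi)$. Since $\Delta(\psi)\le F(\psi)-\inf s_\psi$, the resulting answer satisfies (3).

*Counting calls.* Let $k(t)$ be the first number of calls after which some mixture of the available components has $\Delta\le t$. We may assume $k(\epsilon)<\infty$. Put $b=8/(1-\rho)$, and take $t\ge\epsilon$ with $bt\le\sqrt\epsilon$.

By the claim, at least $N/2-1$ of the first $k(t)$ answers have $G\le4t$. By (18), each of them answered a query with $\Delta\le bt$, and so it arrived after call $k(bt)$. Thus
$$k(t)-k(bt)\ge N/2-1\ge N/4.$$
Summing over $t=\epsilon,b\epsilon,b^2\epsilon,\dots$ gives
$$k(\epsilon)\ge\frac N4\Big\lfloor\frac\lambda{2\log b}\Big\rfloor\ge c\lambda m^d.\qquad∎$$

### PROOF OF THEOREM 3(b)

Translate coordinates so that $z=0$. All means of norm at most $R/2$ remain admissible. We have
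$$0\le-\int\phi_{\mu,v}\log\pi_n\le\frac{|\mu|^2}{4c_0}+C.\tag{19}$$

Put $a=(1-\rho)/2$. Apply $|x+y|^2\ge(1-a)|x|^2-|y|^2/a$ to each component of a mixture $\psi$, and then use Jensen's inequality. This gives
$$\psi(x+y)\le\psi(x)^{1-a}e^{|y|^2/(2a)}.\tag{20}$$

*The oracle.* Let $r_0$ be a large constant and $r_0\le r\le R/2$. Suppose all earlier answers have means of norm at least $r$, and let $\psi$ be the next query. Choose $\mu$ of norm $r/2$ having nonpositive inner product with the mean of $\phi^{(0)}$. It is at distance at least $r/2$ from every mean in $\psi$, so
$$\log\psi(x)\le-\frac{(r/2-|x-\mu|)_+^2}{2c_0}.$$
Together with (19), this gives
$$s_\psi(\phi_{\mu,1})\le-\frac{r^2}{8c_0}+\frac{r^2}{16c_0}+Cr\le-\frac{r^2}{20c_0}.$$

Let $\phi^\circ$ minimize $s_\psi$, and put $S=-s_\psi(\phi^\circ)\ge r^2/(20c_0)$. Fix a small constant $b\in(0,1)$. If the mean of $\phi^\circ$ has norm at least $br$, return $\phi^\circ$. Otherwise move its mean by at most $br$ to a point of norm $br$, obtaining $\phi$. By (19) and (20),
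$$s_\psi(\phi)\le-(1-a)S+\frac{b^2r^2}{2a}+\frac{b^2r^2}{4c_0}+C\le-S+(1-\rho)S,$$
provided $b$ is small and $r_0$ is large. Since $F(\psi)\ge0$, this answer satisfies (3).

By induction, the first $k$ answers have means of norm at least $b^kR/2$, as long as $b^kR/2\ge r_0$.

*The remaining error.* At such a stage, any available mixture is $q=w\phi^{(0)}+(1-w)q'$, where all means in $q'$ have norm at least $r_0$. For large $r_0$, the ball of radius $r_0/2$ has $\pi_n$-mass at least $0.99$ and $q'$-mass at most $0.01$. Hence
$$\|q-\pi_n\|_1\ge2(1-w)-0.04.$$
Comparing characteristic functions at $|\xi|^2=1/c_0$ gives $\|\phi^{(0)}-\pi_n\|_1\ge e^{-1/2}-e^{-1}>0.238$. Hence also
$$\|q-\pi_n\|_1\ge0.238-2(1-w).$$
Adding these inequalities gives $\|q-\pi_n\|_1\ge0.099$. Pinsker's inequality then gives $F(q)>0.004$.

Finally, $\pi_n$ is the mixture of $\phi_{\mu,1}$ over $\mu\sim N(0,(T-1)I_d)$. Conditioning on $|\mu|\le R/2$ gives a density with $F\le-\log\Pr(|\mu|\le R/2)$. Finite discretizations of this mixing measure approach its value of $F$, by dominated convergence. So $m_n^*\le0.001$ for large $R$, and $\Delta(q)>1/500$ whenever $b^kR/2\ge r_0$. ∎
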